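# Armijo Line Search Can Exponentially Slow Down Random Zeroth-Order Minimisation of Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step size, the Gaussian zeroth-order (ZO) method minimises a smooth $\gamma$-quasar-convex function on $\mathbb R^n$ to accuracy $\epsilon$ in $\mathcal O(n\gamma^{-2}\epsilon^{-1})$ iterations. We show that this guarantee does not extend to Armijo backtracking. The method considered samples one direction per iteration and restarts each search from a trial step comparable to the inverse smoothness constant. For every $\gamma\in(0,1]$ and all sufficiently large $n$, we construct a function on which it needs $\Omega(\epsilon^{-1-2a/\gamma})$ iterations with probability at least $3/4$, provided the smoothing parameter is sufficiently small. Here $a>0$ depends only on the backtracking factor. Reducing the initial error by a constant factor already takes a time exponential in $1/\gamma$. An upper bound shows that, for fixed large $n$ and vanishing smoothing, the worst-case exponent is $1+\Theta(1/\gamma)$. In large dimension, no choice of a constant smoothing parameter restores the exponent $1$.

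## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ has an $L_1$-Lipschitz gradient, is $\gamma$-quasar-convex with respect to a minimiser $x^\ast$, and is accessed through its values. We write $R=\|x_0-x^\ast\|$ for the initial distance.

Hardt et al. (2018) introduced this class to study the learning of linear dynamical systems. Gradient descent solves (1) in $\mathcal O(L_1R^2/(\gamma\epsilon))$ iterations (Guminov et al., 2023), and Hinder et al. (2020) give a nearly optimal accelerated method. Farzin et al. (2025) show that the Gaussian ZO method of Nesterov and Spokoiny (2017) needs $\mathcal O(nL_1R^2/(\gamma^2\epsilon))$ iterations. Gbaguidi and Hermant (2026) obtain an accelerated ZO rate using momentum. Both ZO analyses compute their step sizes from $L_1$ and $\gamma$, which are rarely known. In their system identification experiments, Farzin et al. obtain their best results with the line search of Armijo (1966), and they leave its analysis open.

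Earlier work suggests that a line search should be harmless. For convex functions, $\mathcal O(\epsilon^{-1})$ bounds are known for random pursuit (Stich et al., 2013) and for the three-point method (Bergou et al., 2020). They are also known for Armijo-type methods with random gradient estimates (Cartis and Scheinberg, 2018; Paquette and Scheinberg, 2020; Berahas et al., 2021). These bounds assume bounded sublevel sets or bounded iterates, and they depend on the corresponding radius instead of $R$.

On the negative side, Orvieto et al. (2022) show that a Polyak step correlated with the sample can bias stochastic gradient descent. Huang and Zhang (2026) prove non-convergence of probabilistic direct search for parameters outside the range covered by its convergence theory. In our setting, function values are exact, every step satisfies a sufficient decrease condition, and the steps do not collapse. To our knowledge, no earlier result separates Armijo backtracking from a fixed step size for the Gaussian ZO method on problem (1).

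**Contributions.** We study the method with one direction per iteration and an initial trial step of order $1/L_1$, in sufficiently large dimension. Each bound below holds with probability at least $3/4$.

*(i) An exponential slowdown.* For a sufficiently small smoothing parameter, a single function forces $\Omega(\epsilon^{-1-2a/\gamma})$ iterations (Theorem 1). The $\epsilon^{-1}$ rate therefore fails even for star-convex functions, where $\gamma=1$. The fixed-step ZO method and gradient descent with Armijo backtracking both keep that rate on the same function.

*(ii) Every smoothing parameter.* The worst-case exponent stays above $1$ when the smoothing parameter is tuned arbitrarily to the target accuracy (Theorem 2).

*(iii) The order of the exponent.* For fixed dimension and sufficiently small smoothing, $\epsilon^{-1-\mathcal O(1/\gamma)}$ iterations always suffice (Theorem 3). Thus the exponent in (i) has the right order in $\gamma$.

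**Outline.** Section 2 specifies the algorithm, Section 3 states the main results, and Section 4 constructs the hard function. Section 5 concludes. The lemmas are proved in Appendix A and the main results in Appendix B.

**Notation.** Norms are Euclidean or induced by the Euclidean norm. The letter $C$ denotes a positive constant that depends only on the parameters $c,\tau,H$ of Assumption 2 and may change between occurrences. The relation $X\asymp Y$ means $Y/C\le X\le CY$. From Section 4 onwards, $O(\cdot)$ hides such constants, and $o(\cdot)$ refers to $n\to\infty$ with $c,\tau,H$ fixed, uniformly in everything else, including $\gamma$.

## 2 Problem of Interest and Framework

**Definition 1 (Quasar-convexity).** Let $\gamma\in(0,1]$. A differentiable function $f$ is $\gamma$-quasar-convex with respect to a minimiser $x^\ast$ if
$$\langle\nabla f(x),x-x^\ast\rangle\ge\gamma\,(f(x)-f(x^\ast))\qquad\text{for all }x\in\mathbb R^n.$$

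**Assumption 1.** The function $f$ is $\gamma$-quasar-convex with respect to $x^\ast$, and $\nabla f$ is $L_1$-Lipschitz.

For $u\sim\mathcal N(0,I_n)$ and a smoothing parameter $\mu>0$, the random oracle is
$$g_\mu(x)=s\,u,\qquad s=\frac{f(x+\mu u)-f(x)}{\mu}.$$
We write $\ell=\langle\nabla f(x),u\rangle$ and also allow $\mu=0$, in which case $s=\ell$. In both cases,
$$|s-\ell|\le\tfrac12\mu L_1\|u\|^2.\tag{2}$$

> **Algorithm 1 (Random minimisation with Armijo line search)**
>
> **Input:** $x_0$, $\mu\ge0$, initial trial step $\bar h$, backtracking factor $\tau$, decrease parameter $c$.
>
> For $k=0,1,2,\dots$:
>
> 1. Draw a fresh $u\sim\mathcal N(0,I_n)$ and compute $g=g_\mu(x_k)$.
> 2. Let $h_k$ be the largest $h\in\{\bar h,\tau\bar h,\tau^2\bar h,\dots\}$ that passes the test
> $$f(x_k-hg)\le f(x_k)-\frac cn\,h\|g\|^2.\tag{3}$$
> If none passes, let $h_k=0$.
> 3. Set $x_{k+1}=x_k-h_kg$.

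**Assumption 2.** The numbers $c\in(0,1/2]$, $\tau\in(0,1)$ and $H\ge1$ are fixed, and $1\le\bar hL_1\le H$.

**Remark 1.** Farzin et al. describe their line search as Armijo's rule with the random oracle in place of the gradient. Test (3) is that rule with its constant written as $c/n$. This scale is necessary, because for a non-constant linear function the test reads $c\|u\|^2\le n$. We count iterations only, so the lower bounds do not charge for rejected trials.

We measure complexity by the hitting time
$$T_\epsilon=\inf\{k:\ f(x_k)-f(x^\ast)\le\epsilon\}.$$

When describing one iteration from a point $x$, we write $d$ for the displacement and $M=\|\nabla f(x)\|$. For a function $X$, we put $\Delta X=X(x+d)-X(x)$. Expectations in one-step statements are over $u$.

For $s\neq0$, define $Q_h$ by $f(x-hsu)=f(x)-hs\ell+\frac12h^2s^2Q_h$. Then (3) is equivalent to
$$\frac h2Q_h+\frac cn\|u\|^2\le\frac\ell s.\tag{4}$$
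We have $|Q_h|\le L_1\|u\|^2$. If $f$ is twice continuously differentiable, $Q_h$ is a weighted average of $u^\top\nabla^2f\,u$ over the trial segment.

## 3 Convergence Properties of Algorithm 1

We first record that the line search achieves the usual expected decrease.

**Lemma 1.** Let Assumptions 1 and 2 hold, with $n\ge4000$, $M>0$ and $\mu\le M/(10nL_1)$. The event
$$\mathcal E=\{M\le|\ell|\le2M,\ \ 0.9n\le\|u\|^2\le1.1n\}$$
has probability at least $1/5$. On $\mathcal E$, every trial with $hQ_h\le0.7$ passes, and every passing trial decreases $f$ by at least $chM^2/2$. In particular,
$$E\,\Delta f\le-\frac{c\tau}{20nL_1}M^2.$$

The proof is in Appendix A. The slowdown below arises because the iterates move away from $x^\ast$, into a region where $M$ is very small.

### 3.1 Lower Bounds

We state the lower bounds for $L_1=1$ and $R\le\sqrt2$. Other values follow by rescaling $f$ and $x$.

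**Theorem 1.** There are $a>0$, depending only on $\tau$, and $C_0\ge4$ and $n_0\ge4000$, depending only on $c,\tau,H$, with the following property. Let $n\ge n_0$, $\gamma\in(0,1]$ and $\delta=\gamma n^{-8}$. There exist $f\in C^\infty(\mathbb R^n)$ and $x_0$ satisfying Assumption 1 with
$$L_1=1,\qquad R=\sqrt2,\qquad f(x^\ast)=0,\qquad \delta/2\le f(x_0)\le2\delta,$$
such that, whenever
$$\bar h\in[1,H],\qquad0<\epsilon\le\frac{\delta}{C_0},\qquad0\le\mu\le\frac{\gamma\epsilon}{n^4}\Big(\frac\epsilon\delta\Big)^{a/\gamma},\tag{5}$$
Algorithm 1 satisfies
$$P\left(T_\epsilon\ge\frac1{C_0\gamma\epsilon}\Big(\frac\delta{2\epsilon}\Big)^{2a/\gamma}\right)\ge\frac34.$$

The proof is in Appendix B. The same function and initial point serve for all $\bar h$, $\epsilon$ and $\mu$ in (5). In particular, the example is not tuned to one value of the trial step.

**Corollary 1.** Consider the function of Theorem 1 and any $\bar h\in[1,H]$.

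(a) If $\epsilon=\delta/C_0$ and $\mu$ satisfies (5), then $T_\epsilon\ge4^{a/\gamma}$ with probability at least $3/4$.

(b) If $\mu=0$, then $\|x_k\|\to\infty$ with probability at least $3/4$.

The accuracy in (a) is a constant fraction of the initial error. With any positive $\mu$ allowed by (5), the fixed-step method reaches it in expectation within $\mathcal O(n^9\gamma^{-3})$ iterations (Farzin et al., 2025, Corollary 1).

**Remark 2.** The slowdown does not occur with exact gradients. Run Armijo backtracking along $-\nabla f$ with a constant $c'\in(0,1/2]$, and put $f_k=f(x_k)-f(x^\ast)$. The accepted steps lie in $[\tau/L_1,\bar h]$, so
$$\|x_{k+1}-x^\ast\|^2\le\|x_k-x^\ast\|^2-\frac{2\tau\gamma}{L_1}f_k+\frac{\bar h}{c'}(f_k-f_{k+1}).$$
Summing and using monotonicity gives $f_N\le(1+H/(2c'))L_1R^2/(2\tau\gamma(N+1))$.

Theorem 1 concerns accurate finite differences. The next result covers every constant smoothing parameter, with a smaller exponent.

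**Theorem 2.** Let $n\ge n_0$, $\gamma\in(0,1]$, $\bar h\in[1,H]$ and
$$\alpha=\Big(1-\frac8{n-1}\Big)\frac{\gamma+2a}{\gamma+a}.$$
There is $C'$, depending on $n,\gamma,c,\tau,H$, such that the following holds. For every $0<\epsilon\le1/C'$ and every $\mu\ge0$, some instance satisfying Assumption 1 with $L_1=1$ and $R\le\sqrt2$ has
$$P\big(T_\epsilon\ge\epsilon^{-\alpha}/C'\big)\ge3/4.$$

The proof is in Appendix B. After enlarging $n_0$, we have $\alpha\ge1+a/(2+2a)>1$ for every $\gamma$.

### 3.2 Upper Bound

**Theorem 3.** Let Assumptions 1 and 2 hold, with $n\ge4000$ and $R,\epsilon>0$. Put
$$A=\frac{640Hn^{3/2}}{c\tau},\qquad Z=1+\frac{L_1R^2}{\epsilon}.$$
If $0\le\mu\le\gamma\epsilon Z^{-A/\gamma}/(10nL_1R)$, then with probability at least $3/4$,
$$T_\epsilon\le\frac{320\,nL_1R^2}{c\tau\gamma^2\epsilon}\,Z^{2A/\gamma}\log Z.$$

The proof is in Appendix B. For $\mu=0$ and fixed $n\ge n_0$, Theorems 1 and 3 place the worst-case exponent of $1/\epsilon$ between $1+2a/\gamma$ and $1+2A/\gamma$.

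**Remark 3.** Suppose that $\mu=0$ and that the initial sublevel set lies within distance $R_0$ of $x^\ast$. Then $M\ge\gamma(f(x)-f(x^\ast))/R_0$ along the run, and Lemma 1 gives expected error $\epsilon$ after $\mathcal O(nL_1R_0^2/(\gamma^2\epsilon))$ iterations. Theorem 1 shows that $R_0$ cannot be replaced by $R$ in this bound. Any single function with the asymptotic behaviour of Theorem 1 must have unbounded sublevel sets. Ours has an unbounded set of minimisers.

## 4 The Hard Example

The function has three main terms.

- A term $\Phi$ decreases along an outward spiral in a plane, although its negative gradient points slightly inwards.
- A term $W$ is quadratic in $n-3$ further variables. Its curvature along a Gaussian direction is almost deterministic. Near the inner edge of the spiral, it brings the first trial very close to equality in (4).
- A small oscillation $\psi$ then decides which trials pass. It shortens steps with a large component along a chosen inward direction, which turns the average motion outwards.

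Several ingredients have precedents. Spirals are a classical source of counterexamples for descent methods (see Absil et al., 2005). Homogeneous functions are standard examples of star-convexity (Lee and Valiant, 2016). The role of the Hessian trace in the stability of ZO steps is studied by Song et al. (2026). To average over the oscillation, we use the perturbed test function method (Kushner, 1984). All the estimates we need are proved below.

### 4.1 Construction

For $\kappa\in[-1,1]$, let $\omega_\kappa(\zeta)=1$ if $\kappa\zeta^2\le1$, and $\omega_\kappa(\zeta)=\tau$ otherwise. With $\zeta\sim\mathcal N(0,1)$, define
$$m_0(\kappa)=E[\omega_\kappa(\zeta)],\qquad m_2(\kappa)=E[\omega_\kappa(\zeta)\zeta^2],\qquad K=\frac1{2\pi}\int_0^{2\pi}\frac{m_0(\cos t)}{m_2(\cos t)}\,dt.$$
Both moments equal $1$ for $\kappa\le0$. They are smooth, because the Gaussian tail terms vanish to all orders as $\kappa\downarrow0$. For $\kappa\in(0,1]$,
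$$m_0(\kappa)-m_2(\kappa)=(1-\tau)\,E\big[(\zeta^2-1)\mathbf 1\{\zeta^2>1/\kappa\}\big]>0.$$
Moreover, $m_0\le1$ and $m_2\ge E[\zeta^2\mathbf 1\{\zeta^2\le1\}]>1/8$. Hence $1<K<8$. Set
$$b=K^{1/3},\qquad\rho=\frac{b-1}{b+1}\in\Big(0,\frac13\Big),\qquad a=\frac{\rho^2}{2(1-\rho^2)},\qquad\nu=\frac\gamma a,\qquad\eta=n^{-1/8}.$$

Fix three smooth functions on $\mathbb R$:

- $\Xi$, with values in $[0,1]$, equal to $1$ on $[-2\rho,2\rho]$ and to $0$ outside $[-3\rho,3\rho]$;
- $\chi$, non-decreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$;
- $\lambda$, positive, non-decreasing, and constant on each side of $[-\rho,\rho]$, with
$$\lambda(-\rho/4)=\frac1{2H},\qquad\lambda(-\rho/8)=2,\qquad\lambda(\rho/8)=3,\qquad\lambda(\rho/4)=\frac3\tau.$$

Write $x=(z,y,w)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$ and $z=(r\cos\theta,r\sin\theta)$, where $\theta$ ranges over all of $\mathbb R$. Derivatives are always taken in Cartesian coordinates, along a continuous branch of $\theta$. Define
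$$U=\log r-\rho\theta,\qquad\Phi=\delta\,r^{2\gamma}e^{-2\gamma\theta/\rho},\qquad W=\frac{\lambda(U)}{2n}\|w\|^2,$$
$$\Theta=\frac\eta{\gamma\delta}\exp\Big(\frac{(2+\nu)\rho}{1-\rho}(\theta-\log r)\Big),\qquad\Lambda=\frac1{\|\nabla\Theta\|},\qquad\psi=-\eta^2\,\Xi(U)\,\Lambda^2\cos\Theta.$$
For $y>0$ and $z\neq0$, let
$$f(x)=\sum_\theta\Xi(U-\log y)\,\chi(\theta)\,\chi(\log y)\,\chi\Big(-\frac{\|w\|^2}{y^2}\Big)\,(\Phi+\psi+W),\tag{6}$$
where the sum runs over all polar angles of $z$. Let $f(x)=0$ elsewhere. Consecutive angles change $U$ by $2\pi\rho>6\rho$, so the summands have disjoint supports. The initial point $x_0$ has $z=(1,0)$, $y=1$ and $w=0$.

From now on, $n$ is sufficiently large in terms of $c,\tau,H$.

**Lemma 2.** The function (6) is smooth and non-negative, and it satisfies Assumption 1 with $x^\ast=0$ and $L_1=1$. On the support of each summand, $|\psi|=o(\gamma\Phi)$. In particular, $f(x_0)=(1+o(\gamma))\delta$.

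### 4.2 Behaviour of the Iterates

Let $e_r,e_\theta$ be the polar unit vectors, and put
$$e=\frac{e_\theta-e_r}{\sqrt2},\qquad e'=\frac{e_\theta+e_r}{\sqrt2},\qquad G=\|\nabla\Phi\|=\frac{2\gamma\Phi}r\sqrt{1+\rho^{-2}}.$$
Direct computation gives
$$-\nabla\Phi=\frac{G\,(be+e')}{\sqrt{1+b^2}},\qquad\nabla U=\frac{1-\rho}{\sqrt2\,r}(e'-be),\qquad\nabla\Theta=\frac e\Lambda,\qquad\Phi=\delta r^{-\nu}e^{2\gamma U/\rho^2}.\tag{7}$$

Consider the two tubes
$$\mathcal T'=\{|U|<\rho,\ |\log y|<\rho,\ \theta>-2,\ \|w\|<y\},$$
$$\mathcal T=\{x\in\mathcal T':\ |U|<\rho/2,\ |\log y|<\rho/2,\ f(x)\le f(x_0)\}.$$
On $\mathcal T'$, the condition $|U|<\rho$ determines $\theta$ uniquely, and $f=\Phi+\psi+W$ does not depend on $y$. We call $x$ *admissible* if $x\in\mathcal T$ and $\mu\le n^{-3}G(x)$. Write $d=(d_z,d_y,d_w)$.

**Lemma 3.** At every admissible point, the following hold.

(a) For every $u$, we have $\|d\|\le C\sqrt{n\delta}$ and $x+d\in\mathcal T'$. Moreover,
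$$G\le2M\le4\sqrt\delta,\qquad\nabla_zf=\nabla\Phi+o(M),\qquad E\|d_z\|^2+Ed_y^2\le CM^2,\qquad|Ed_y|\le M^2.$$

(b) $E\,\Delta f\le-M^2/C$.

(c) There is a constant $C_1\ge1$ with the following property. If $B\ge0$ is a function on $\mathcal T'$ and $D$ is a number such that $|\Delta B|\le D\|d_z\|$ for every $u$, then
$$E\,\Delta(BW)\le B\,(C_1G^2-M^2/C_1)+CnDM^3.$$

We next choose two thin strips that will confine the iterates. Their positions depend on $\bar h$, whereas $f$ does not. Choose $U_-\in[-\rho/4,-\rho/8]$, $U_+\in[\rho/8,\rho/4]$ and a trial step $h_+\in\{\bar h,\tau\bar h,\dots\}$ such that
$$\lambda(U_-)=\frac{2(1-c)}{\bar h}-\eta^2,\qquad\lambda(U_+)=\frac{2(1-c)\sqrt\tau}{h_+}.\tag{8}$$
The first value lies in $[1/(2H),2]$, so $U_-$ exists. The candidates for the second value start below $2$ and grow by the factor $1/\tau$, so one of them lies in $[3,3/\tau]$. In particular, $h_+\ge1/C$.

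**Lemma 4.** Let $x$ be admissible and let $\kappa=\cos\Theta(x)$. If $|U-U_-|\le\eta^3$, then
$$Ed_z=\frac{\bar hG}{\sqrt{1+b^2}}\big(b\,m_2(\kappa)\,e+m_0(\kappa)\,e'\big)+o(M^2/G).$$
If $|U-U_+|\le\eta^3$, then $Ed_z=-h_+\nabla\Phi+o(M^2/G)$.

Lemma 4 explains the choice of $b$. In the frame $(e,e')$, the negative gradient of $\Phi$ has slope $1/b$, circles about the origin have slope $1$, and the spirals $U=\text{const}$ have slope $b$. In the inner strip, the line search multiplies the slope of the mean step by $m_0/m_2$. Averaged over the phase, the slope becomes $K/b=b^2>b$, so $U$ increases. In the outer strip, the slope remains $1/b$, so $U$ decreases. The next lemma makes this confinement rigorous for all time.

**Lemma 5.** Let $\sigma$ be a stopping time such that $x_k$ is admissible for all $k<\sigma$. Then
$$P(\sigma<\infty,\ x_\sigma\notin\mathcal T)=o(1).$$

## 5 Conclusions and Future Research Directions

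The $\mathcal O(\epsilon^{-1})$ guarantee for Gaussian ZO minimisation of quasar-convex functions does not extend to Armijo backtracking. For fixed large dimension, vanishing smoothing and a trial step of order $1/L_1$, the worst-case exponent is $1+\Theta(1/\gamma)$. The cause is the dependence of the accepted step size on the sampled direction.

The constants have not been optimised: $a$ is small and $n_0$ is very large. The result limits what can be proved for the whole class, and it is compatible with good performance in experiments. We have not treated convex objectives, mini-batches, or methods that draw a new direction after each rejected trial. We also leave open whether $A$ can be made independent of $n$, and whether a carefully tuned $\mu$ gives an exponent bounded uniformly in $\gamma$.

## Appendix A. Proofs of Auxiliary Results

**Proof of Lemma 1.** Since $\ell/M$ is standard normal, $P(M\le|\ell|\le2M)>0.27$. By Chebyshev's inequality, the condition on $\|u\|^2$ fails with probability at most $200/n\le0.05$. Hence $P(\mathcal E)\ge1/5$.

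On $\mathcal E$, inequality (2) gives $|s-\ell|\le M/10$. Therefore $\ell/s\ge0.9$ and $s^2\ge0.81M^2$. Since $c\|u\|^2/n\le0.55$, condition (4) holds whenever $hQ_h\le0.7$. A passing trial decreases $f$ by at least $chs^2\|u\|^2/n\ge chM^2/2$.

In particular, every trial $h\le1/(2nL_1)$ passes on $\mathcal E$, so the accepted step is at least $\tau/(2nL_1)$. Outside $\mathcal E$, the objective does not increase. This gives the last claim. ∎

**Proof of Lemma 2.** *The oscillation.* Each $X\in\{\Phi,G,\Theta,\Lambda\}$ is a positive multiple of $r^pe^{q\theta}$ with $|p|,|q|\le C$. Hence
$$\|\nabla^iX\|\le CX/r^i\qquad(0\le i\le3).\tag{9}$$
On the region $\{|U|\le3\rho,\ \theta\ge-3\}$ we have $r\ge e^{-2}$. Substituting $\theta=(\log r-U)/\rho$ gives
$$\Phi\asymp\delta r^{-\nu},\qquad G\asymp\gamma\delta r^{-1-\nu},\qquad\Theta\asymp\frac{\eta r}G,\qquad\Lambda\asymp\frac G\eta=o(r).\tag{10}$$
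Thus $\|\nabla^i\Theta\|\le C/(\Lambda r^{i-1})$ for $1\le i\le3$, and $\|\nabla^i\cos\Theta\|\le C\Lambda^{-i}$. The product rule yields
$$\|\nabla^i\psi\|\le C\eta^iG^{2-i}\quad(0\le i\le3),\qquad\nabla^2\psi=\eta^2\cos\Theta\;ee^\top+O(\delta)\quad\text{if }|U|\le2\rho.\tag{11}$$
For the second formula, note that every term other than the displayed one has size $O(\eta^2\Lambda/r)$. Since $\psi$ vanishes for $|U|\ge3\rho$, it follows that
$$|\psi|+r\|\nabla\psi\|\le C\eta\gamma\Phi\qquad\text{whenever }\theta\ge-3.\tag{12}$$

*Smoothness.* Write a summand of (6) as $\Omega F$, where $F=\Phi+\psi+W$ and $\Omega$ is the product of the four cut-offs. On the support of $\Omega$,
$$y\ge e^{-3},\qquad\theta\ge-3,\qquad|\log(r/y)-\rho\theta|\le3\rho,\qquad\|w\|\le2y.$$
In particular, $r\ge e^{-2}y$. The supports therefore stay away from $\{y\le0\}\cup\{z=0\}$, and $f$ is smooth. On the support we also have
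$$\log(\Phi/\delta)\le2\gamma\big(\log y+3\rho-(\rho^{-1}-\rho)\theta\big)\le2\gamma\log y+C,$$
so $\Phi\le C\delta y^2$. For $i=0,1,2$, we obtain
$$\|\nabla^i\Omega\|\le Cy^{-i},\qquad\|\nabla^iF\|\le C(\delta+\eta^2+1/n)\,y^{2-i}.$$
Hence $\|\nabla^2f\|\le C\eta^2\le1$ everywhere.

*Quasar-convexity.* By (12), $F\ge\Phi/2>0$ on the support of $\Omega$. Thus $f\ge0=f(0)$.

Along a ray from the origin, the quantities $\theta$, $U-\log y$ and $\|w\|/y$ are constant, and $\chi(\log y)$ is non-decreasing. Hence $\langle\nabla\Omega,x\rangle\ge0$. Also, $\langle\nabla\Phi,x\rangle=2\gamma\Phi$. Since $\lambda(U)$ is non-decreasing along rays, $\langle\nabla W,x\rangle\ge2W$. By (12),
$$\langle\nabla F,x\rangle\ge(2-C\eta)\gamma\Phi+2W\ge\gamma F.$$
The product rule now gives $\langle\nabla f,x\rangle\ge\gamma f$. The remaining claims follow from (12) and $\Phi(x_0)=\delta$. ∎

**Proof of Lemma 3.** *Local geometry.* Let $x\in\mathcal T$. Since $W\le f(x)\le2\delta$, we have $\|w\|\le C\sqrt{n\delta}$. We also have $\theta>-1$. Indeed, $\theta\le-1$ would imply
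$$\log(\Phi/\delta)=2\gamma\big(U-(\rho^{-1}-\rho)\theta\big)\ge5\gamma,$$
and then $f(x)>f(x_0)$ by Lemma 2.

Consequently, $r\ge e^{-1}$, and the closed ball $\mathcal B$ of radius $n^{-2}$ about $x$ lies in $\mathcal T'$. By (9), each of $r,\Phi,G,\Lambda$ varies by at most a constant factor on $\mathcal B$.

Write $u=(\xi,u_y,v)$, $\zeta=\langle e,\xi\rangle$ and $\kappa=\cos\Theta(x)$. On $\mathcal B$, the Hessian of $\Phi+W$ has $w$-block $\lambda(U(x))I/n$ and all other blocks zero, up to an error $O(n^{-3})$ in operator norm. Together with (11), this gives, for $x'=(z',y',w')\in\mathcal B$,
$$u^\top\nabla^2f(x')u=\frac{\lambda(U)}n\|v\|^2+\eta^2\kappa\zeta^2+O\Big(\frac{\eta^3\|z'-z\|}G\|\xi\|^2+\frac{\|u\|^2}{n^3}\Big),\tag{13}$$
where $U$ and $G$ are evaluated at $x$. Using only $\|\nabla^2\psi\|\le C\eta^2$, we also get
$$u^\top\nabla^2f(x')u\le C\big(\|\xi\|^2+\|u\|^2/n\big).\tag{14}$$

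*(a)* Since $f\ge0$ and $f(x)\le2\delta$, any trial passing (3) satisfies $\|hg\|^2\le2Hn\delta/c$. This bounds $d$. It also shows that every trial point outside $\mathcal B$ is rejected.

Smoothness gives $M^2\le2f(x)\le4\delta$. From $\|\nabla_wf\|^2=2\lambda(U)W/n$, we obtain
$$W\le CnM^2.\tag{15}$$
Thus $\|\nabla_zW\|\le CW=o(M)$, while $\|\nabla\psi\|=o(G)$ by (11). It follows that $G\le2M$ and $\nabla_zf=\nabla\Phi+o(M)$. By (2) and admissibility,
$$|s-\ell|\le n^{-3}M\|u\|^2.\tag{16}$$
Since the accepted step is at most $H$, we get $E\|d_z\|^2+Ed_y^2\le CM^2$.

On the event $\mu\|u\|\le n^{-2}$, reversing the sign of $u_y$ leaves $s$ unchanged. It also preserves the outcome of every trial, because $f$ is independent of $y$ on $\mathcal B$ and trials outside $\mathcal B$ fail. Hence $d_y$ is odd in $u_y$ on this event. The complementary event has probability at most $\mu^2n^5\le4M^2/n$, and $|d_y|\le1$ always. Therefore $|Ed_y|\le M^2$.

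*(b)* Lemma 1 applies, and the event $\mathcal E\cap\{\|\xi\|\le4\}$ has probability at least $1/6$. On it, all trial points are within $CM\sqrt n\le n^{-2}$ of $x$. By (14), $Q_h\le C$ for every trial. Lemma 1 then shows that the accepted step is at least $1/C$ and that $f$ decreases by at least $M^2/C$.

*(c)* Since $\|\nabla(\Phi+\psi)\|\le CG$ on $\mathcal B$,
$$\Delta W\le\Delta f+CG\|d_z\|.$$
Parts (a) and (b) and Young's inequality give
$$E\,\Delta W\le-M^2/C+CGM\le C_1G^2-M^2/C_1.$$
Since $\Delta f\le0$, inequality (15) also gives $W(x+d)\le CnM^2+CM\|d_z\|$. Hence $E[W(x+d)\|d_z\|]\le CnM^3$. The claim follows from $\Delta(BW)=B\,\Delta W+W(x+d)\,\Delta B$. ∎

**Proof of Lemma 4.** Both $Ed_z$ and the stated main terms are $O(M)$. If $M\ge G\log n$, they are therefore $o(M^2/G)$, and there is nothing to prove. Assume $M<G\log n$.

With probability $1-o(1)$,
$$\|\xi\|,\,|u_y|\le\log n,\qquad\frac M{\log n}\le|\ell|\le M\log n,\qquad\big|\|v\|^2-n\big|\le\sqrt n\log n.$$
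On this event, every trial segment lies in $\mathcal B$ and satisfies $\|z'-z\|\le CG\log^3n$. The error in (13) is then $O(\eta^3\log^5n+n^{-2})=o(\eta^2)$. Since $\eta^2=n^{-1/4}$, both $\|v\|^2/n$ and $\|u\|^2/n$ equal $1+o(\eta^2)$. By (16), so does $\ell/s$. Uniformly over the trials, test (4) therefore takes the form
$$\frac h2\big(\lambda(U)+\eta^2\kappa\zeta^2\big)\le1-c+o(\eta^2).\tag{17}$$

In the inner strip, (8) gives $\lambda(U)=2(1-c)/\bar h-\eta^2+O(\eta^3)$. At $h=\bar h$, test (17) becomes $\kappa\zeta^2\le1+o(1)$. At $h=\tau\bar h$, its left-hand side is $\tau(1-c)+o(1)$, so that trial passes. Because $\log\zeta^2$ has a bounded density, $P(|\kappa\zeta^2-1|\le t)=O(t)$ for $t\le1/2$, uniformly in $\kappa$. Thus, with probability $1-o(1)$, the accepted step equals
$$h^\circ=\bar h\,\omega_\kappa(\zeta).$$

In the outer strip, the left-hand side of (17) is $(1-c)\sqrt\tau\,h/h_++o(1)$. The trial $h_+$ passes, and all larger trials fail. With probability $1-o(1)$, the accepted step equals $h^\circ=h_+$.

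In both cases, the Cauchy–Schwarz inequality and (16) give $Ed_z=-E[h^\circ\ell\,\xi]+o(M)$. Since $h^\circ$ depends only on $\xi$,
$$Ed_z=-E[h^\circ\xi\xi^\top]\,\nabla_zf+o(M)=-E[h^\circ\xi\xi^\top]\,\nabla\Phi+o(M).$$
The matrix $E[h^\circ\xi\xi^\top]$ equals $\bar h\,(m_2(\kappa)\,ee^\top+m_0(\kappa)\,e'e'^\top)$ in the inner strip and $h_+I$ in the outer strip. Use (7) and $M\le2M^2/G$ to conclude. ∎

**Proof of Lemma 5.** We construct a supermartingale that starts near $0$ and is at least $1-o(1)$ on leaving $\mathcal T$. All one-step estimates below are made at admissible points.

*Step 1: the barrier and its correction.* Let $j=\lceil2\rho^{-2}\rceil$, so that $j\ge18$ and $j\ge\nu$. Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ with $\int\varphi^j=1$. Put
$$\pi_\pm(t)=\eta^{-3}\varphi\Big(\frac{t-U_\pm}{\eta^3}\Big)^j,\qquad\Gamma(t)=\int_0^t(\pi_+-\pi_-).$$
Then $\Gamma\ge0$, $\Gamma(0)=0$, and $\Gamma(t)=1$ for $|t|\ge\rho/2$. Also, $\pi_\pm\le C\eta^{-3}$ and $|\pi_\pm'|\le C\eta^{-6}$.

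By the definition of $K$, there is a smooth $2\pi$-periodic function $S$ with
$$bS'(t)=K-\frac{m_0(\cos t)}{m_2(\cos t)}.$$
Define
$$J=\frac{1-\rho}{\sqrt2\,r}\,\Lambda\,S(\Theta),\qquad V_1=\Gamma(U)-\pi_-(U)\,J.$$
By (9) and (10), on $\mathcal T'$,
$$|J|\le\frac{CG}\eta,\qquad\nabla J=\frac{1-\rho}{\sqrt2\,r}S'(\Theta)\,e+O\Big(\frac G\eta\Big),\qquad\|\nabla^2J\|\le\frac{C\eta}{rG}.$$

*Step 2: the drift of $V_1$.* Write $\pi_\pm$ for $\pi_\pm(U(x))$. We have
$$\Delta V_1=\Delta\Gamma(U)-\pi_-\,\Delta J-J(x+d)\,\Delta\pi_-(U).$$
The last term is $O(\eta^{-7}G\|d_z\|)$. The Taylor remainder of $\Gamma(U)$ is $O(\eta^{-6}\|d_z\|^2)$, and that of $J$ is $O(\eta\|d_z\|^2/(rG))$. Lemma 3(a) therefore gives
$$E\,\Delta V_1\le\pi_+\langle\nabla U,Ed_z\rangle-\pi_-\Big\langle\nabla U+\frac{1-\rho}{\sqrt2\,r}S'(\Theta)\,e,\ Ed_z\Big\rangle+C\eta\,\pi_-\frac{M^2}{rG}+C\eta^{-7}M^2.$$

Let $c_b=(1-\rho)/\sqrt{2(1+b^2)}$. We evaluate the inner products using (7) and Lemma 4, up to errors $o(M^2/(rG))$. In the outer strip, the first equals
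$$c_bh_+\frac Gr(1-b^2)\le-\frac G{Cr}.$$
In the inner strip, the second equals
$$c_b\bar h\frac Gr\big(m_0-b^2m_2+bS'(\Theta)\,m_2\big)=c_b\bar h\frac Gr\,m_2\,(K-b^2)\ge\frac G{Cr},$$
because $K=b^3>b^2$. Set $B=(\pi_++\pi_-)(U)/(rG)$. For some constant $C_2\ge1$, we conclude that
$$E\,\Delta V_1\le B\big(-G^2/C_2+o(M^2)\big)+nM^2.\tag{18}$$

*Step 3: absorbing the error.* The gradient in $w$ can make $M$ much larger than $G$. We compensate with a multiple of $BW$.

The function $B^{1/j}$ is smooth, since the two bumps have disjoint supports. Using $rG\asymp\gamma\delta r^{-\nu}$, $j\ge\max\{18,\nu\}$ and $\gamma\ge\delta$, we find on $\mathcal T'$ that
$$\|\nabla B^{1/j}\|\le C\eta^{-4}(\gamma\delta)^{-1/j}r^{\nu/j-1}\le C\sqrt n\,\delta^{-1/9}=:D_0.$$
Since $\delta\le n^{-8}$, Lemma 3(a) gives $D_0\|d_z\|=o(1)$ for every $u$, and $nD_0M=o(1)$. The first estimate implies
$$|\Delta B|\le j\,(B^{1/j}+1)^{j-1}D_0\|d_z\|\le C(B+1)D_0\|d_z\|.$$
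The second estimate and Lemma 3(c) then yield
$$E\,\Delta(BW)\le B\big(C_1G^2-M^2/(2C_1)\big)+M^2.\tag{19}$$

*Step 4: the supermartingale.* Choose $C_3$ so that $C_3(y-1)^2\ge1$ whenever $|\log y|\ge\rho/2$. Define
$$V=V_1+\frac{BW}{C_1C_2}+C_3(y-1)^2+n^2f.$$
When (18) and (19) are combined with these weights, the terms in $BG^2$ cancel. The coefficient of $BM^2$ is negative for large $n$. Lemma 3(a) gives $E\,\Delta(y-1)^2\le CM^2$. By Lemma 3(b),
$$E\,\Delta V\le(n+C)M^2-n^2M^2/C\le0.$$
Hence $V(x_{k\wedge\sigma})$ is a supermartingale. It is integrable at each time because the steps are bounded.

On $\mathcal T'$, we have $|\pi_-(U)J|\le C\eta^{-4}\delta=o(1)$, and all other terms of $V$ are non-negative. Thus $V\ge-o(1)$. Initially, $V(x_0)=n^2f(x_0)=o(1)$.

If $x_\sigma\notin\mathcal T$, then $x_\sigma\in\mathcal T'$ and $f(x_\sigma)\le f(x_0)$. So $|U|\ge\rho/2$ or $|\log y|\ge\rho/2$ at $x_\sigma$, and $V(x_\sigma)\ge1-o(1)$. The maximal inequality for non-negative supermartingales, applied after shifting $V$ by $o(1)$, completes the proof. ∎

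## Appendix B. Proofs of the Theorems and the Corollary

**Proof of Theorem 1.** Take $f$ and $x_0$ from Section 4. Lemma 2 gives the stated properties of $f$. Let
$$\sigma=\inf\{k:\ x_k\notin\mathcal T\ \text{ or }\ \Phi(x_k)\le2\epsilon\}.$$
For $k<\sigma$, we have $f(x_k)\ge\Phi(x_k)/2>\epsilon$. Hence $T_\epsilon\ge\sigma$.

By (7), on $\mathcal T$,
$$r=(\delta/\Phi)^{a/\gamma}e^{U/(1-\rho^2)}\asymp(\delta/\Phi)^{a/\gamma}.\tag{20}$$
For $k<\sigma$, this and (5) give
$$G(x_k)\ge\frac{\gamma\epsilon}C\Big(\frac\epsilon\delta\Big)^{a/\gamma}\ge n^3\mu.$$
These iterates are therefore admissible, and Lemma 5 applies.

It remains to bound the speed of travel along the tube. Let $Y=r/G$. By (9), $\|\nabla Y\|\le C/G$. Lemma 3(a) gives, for some constant $C_4$,
$$E\,\Delta Y\le CM/G\le C_4M^2/G^2.$$
Apply Lemma 3(c) with $B=G^{-2}$ and $D=C/G^2$. Since $nM=o(1)$,
$$E\,\Delta(W/G^2)\le C_1-\frac{M^2}{2C_1G^2}.$$
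Thus $Y+2C_1C_4W/G^2$ has expected increments at most $C$ before time $\sigma$. Since $W\ge0$ and $W(x_0)=0$,
$$E\,Y(x_{k\wedge\sigma})\le\frac C{\gamma\delta}+Ck.$$

If $\sigma<\infty$ and $x_\sigma\in\mathcal T$, then $\Phi(x_\sigma)\le2\epsilon$. By (20) and $Y\asymp r^2/(\gamma\Phi)$,
$$Y(x_\sigma)\ge\frac{Y^\ast}C,\qquad\text{where }\ Y^\ast=\frac1{\gamma\epsilon}\Big(\frac\delta{2\epsilon}\Big)^{2a/\gamma}\ge\frac1{\gamma\epsilon}.$$
Markov's inequality and Lemma 5 now give
$$P(\sigma\le k)\le o(1)+\frac{C\epsilon}\delta+\frac{Ck}{Y^\ast}.$$
Take $k=\lfloor Y^\ast/C_0\rfloor$. For $\epsilon\le\delta/C_0$, the right-hand side is at most $1/4$ once $C_0$ and $n_0$ are large enough. ∎

**Proof of Corollary 1.** For (a), substitute $\epsilon=\delta/C_0$ in Theorem 1. The bound becomes $(\gamma\delta)^{-1}(C_0/2)^{2a/\gamma}\ge4^{a/\gamma}$.

For (b), every point of $\mathcal T$ is admissible when $\mu=0$. Let $\sigma$ be the exit time from $\mathcal T$. Lemma 5 gives $P(\sigma=\infty)=1-o(1)$. By Lemma 3(b), $\sum_{k<\sigma}\|\nabla f(x_k)\|^2$ has finite expectation. Hence $G(x_k)\to0$ almost surely on $\{\sigma=\infty\}$. By (10), this forces $r\to\infty$. ∎

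**Proof of Theorem 2.** In this proof, $C'$ may depend on $n,\gamma,c,\tau,H$ and may change between occurrences. Put $\iota=8/(n-1)$.

Suppose first that $\mu\le\epsilon^{1-\iota}$. Use the function of Theorem 1 at the accuracy
$$\epsilon'=C'\epsilon^{(1-\iota)\gamma/(\gamma+a)}.$$
For a sufficiently large $C'$ and all sufficiently small $\epsilon$, we have $\epsilon'\ge\epsilon$, and (5) holds at accuracy $\epsilon'$. With probability at least $3/4$,
$$T_\epsilon\ge T_{\epsilon'}\ge\frac1{C_0\gamma\epsilon'}\Big(\frac{\delta}{2\epsilon'}\Big)^{2a/\gamma}.$$
The last expression is a positive constant times $\epsilon^{-\alpha}$.

Suppose next that $\mu>\epsilon^{1-\iota}$. On $\mathbb R\times\mathbb R^{n-1}$, take
$$f(t,w)=2\epsilon t^2+\tfrac12\|w\|^2,\qquad x_0=(1,0).$$
This function is convex, hence $\gamma$-quasar-convex. It has $L_1=1$ for $\epsilon\le1/4$, and $f(x_0)=2\epsilon$.

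Write $u=(u_1,v)$. At $x_0$, we have $\ell=4\epsilon u_1$ and $s-\ell\ge\mu\|v\|^2/2$. Since $Q_h\ge0$, condition (4) shows that a non-zero move requires $|s|\le n|\ell|/(c\|v\|^2)$. It therefore requires
$$\|v\|^4\le8\epsilon^\iota|u_1|\big(\|v\|^2+n/c\big),$$
which implies $\|v\|^2\le C'\epsilon^{\iota/2}(1+|u_1|)$.

The vector $v$ has a bounded density on $\mathbb R^{n-1}$ and is independent of $u_1$. This event thus has probability at most $C'\epsilon^{\iota(n-1)/4}=C'\epsilon^2$. By a union bound, the algorithm stays at $x_0$ for $\lfloor1/(4C'\epsilon^2)\rfloor$ iterations with probability at least $3/4$. Since $\alpha<2$, the claim follows. ∎

**Proof of Theorem 3.** Write $f_k=f(x_k)-f(x^\ast)$ and $M_k=\|\nabla f(x_k)\|$. Define
$$\beta=\frac{c\tau}{20nL_1},\qquad\bar R=RZ^{A/\gamma},\qquad r_k=R+\sum_{i<k}\|x_{i+1}-x_i\|.$$
Let $\sigma$ be the first $k$ with $f_k\le\epsilon$ or $r_k>\bar R$. Since $r_k\ge\|x_k-x^\ast\|$, quasar-convexity gives
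$$M_k\ge\frac{\gamma f_k}{r_k}\ge\frac{\gamma\epsilon}{\bar R}\qquad(k<\sigma).\tag{21}$$
The assumption on $\mu$ therefore allows us to apply Lemma 1 before time $\sigma$.

For $k<\sigma$,
$$\log(f_k+\epsilon)-\log(f_{k+1}+\epsilon)\ge\frac{f_k-f_{k+1}}{2f_k}.$$
Take conditional expectations, sum, and use $f_0\le L_1R^2/2$. This gives
$$E\sum_{k<\sigma}\frac{M_k^2}{f_k}\le\frac{2\log Z}\beta.\tag{22}$$
By (21), each summand is at least $\gamma^2\epsilon/\bar R^2$. Hence $\sigma$ is finite almost surely, and
$$P\Big(\sigma>\frac{16\bar R^2\log Z}{\beta\gamma^2\epsilon}\Big)\le\frac18.$$

By (2) and the Cauchy–Schwarz inequality, the conditional expected length of step $k<\sigma$ is at most $2\bar h\sqrt n\,M_k$. Using $1/r_k\le M_k/(\gamma f_k)$ and (22), we obtain
$$E\log\frac{r_\sigma}R\le2\bar h\sqrt n\;E\sum_{k<\sigma}\frac{M_k}{r_k}\le\frac{4\bar h\sqrt n}{\beta\gamma}\log Z\le\frac A{8\gamma}\log Z.$$
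Markov's inequality gives $P(r_\sigma>\bar R)\le1/8$. Outside these two exceptional events,
$$T_\epsilon=\sigma\le\frac{16\bar R^2\log Z}{\beta\gamma^2\epsilon},$$
which is the stated bound. ∎
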